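# Optimal Sample Complexity for Constrained Nonconvex Optimization with State-dependent Markov Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of smooth nonconvex optimization over a compact convex set when the data follow a Markov chain whose kernel depends on the current iterate. Roy, Balasubramanian and Ghadimi obtained an $\epsilon$-stationary point with $O(\epsilon^{-2.5})$ stochastic gradients and $O(\epsilon^{-5.5})$ linear minimizations. We reduce both counts to $O(\epsilon^{-2})$ under weaker assumptions. The algorithm uses one sample and one linear minimization per iteration, and it needs no problem constants. We also prove that every algorithm needs $\Omega(\epsilon^{-2})$ samples. This holds even if the loss is linear and known, the data are bounded and observed, and the kernel is Lipschitz in total variation. State dependence therefore rules out the $O(\epsilon^{-1.5})$ rate that variance reduction achieves with independent data.

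## 1 Introduction

This paper concerns the problem

$$\min_{\theta\in\Theta}f(\theta),\qquad \nabla f(\theta)=\mathbb E_{x\sim\pi_\theta}[\nabla F(\theta;x)],\tag{1}$$

where (i) $\Theta\subset\mathbb R^d$ is convex and compact, (ii) $f$ is smooth but need not be convex, and (iii) $\pi_\theta$ is the invariant law of a Markov kernel $P_\theta$. The learner cannot sample $\pi_\theta$ directly. When it deploys $\theta_k$, the data move from $x_k$ to $x_{k+1}\sim P_{\theta_k}(x_k,\cdot)$.

Roy, Balasubramanian and Ghadimi [RBG22, Theorem 2.1] proved the rate $N^{-2/5}$ after $N$ samples for a moving-average method. Its projection-free version makes $O(N^{11/5})$ linear minimizations. They asked whether these bounds can be improved or matched from below. We obtain the rate $N^{-1/2}$ with $N$ linear minimizations, and we show that no method has a better rate in $N$.

In [RBG22] the objective is written as $f(\theta)=\mathbb E_{\pi_\theta}F(\theta;x)$. The gradient identity in (1) does not follow from that formula, but it is implicit in their Poisson equation, as integration against $\pi_\theta$ shows. Our upper bound uses only the gradient identity. Our hard instances satisfy both identities.

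### 1.1 Motivating Example

Let $p_\theta(y,x)$ be a model for an observation $y$ and a latent variable $x$. Maximum likelihood estimation minimizes $f(\theta)=-\log p_\theta(y)$, which is usually nonconvex. Fisher's identity gives (1), with $F(\theta;x)=-\log p_\theta(y,x)$ and with $\pi_\theta$ the posterior law of $x$.

In practice one takes a single Markov chain Monte Carlo step between parameter updates, so the kernel changes with $\theta$. If $\theta$ is a matrix in a nuclear-norm ball, a linear minimization needs only a leading singular pair, while a projection may need a full decomposition. The number of samples and the number of linear minimizations then both matter.

### 1.2 Preliminaries and Main Contributions

Write $\|\cdot\|$ for the Euclidean norm and $\Pi_\Theta$ for the projection onto $\Theta$. Fix $\beta>0$. The gradient mapping and the stationarity measure of [GRW20, RBG22] are

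$$\mathcal G(\theta)=\beta\big(\theta-\Pi_\Theta(\theta-\nabla f(\theta)/\beta)\big),\qquad V(\theta,z)=\|\Pi_\Theta(\theta-z/\beta)-\theta\|^2+\|z-\nabla f(\theta)\|^2 .$$

Since $\Pi_\Theta$ is nonexpansive,

$$\|\mathcal G(\theta)\|^2\le 2\max(1,\beta^2)\,V(\theta,z)\quad\text{for all }z.\tag{2}$$

An output $(\hat\theta,\hat z)$ is *$\epsilon$-stationary* if $\mathbb E V(\hat\theta,\hat z)\le\epsilon$. Unless stated otherwise, earlier results are quoted for squared criteria of this kind. The stochastic first-order oracle (SFO) returns $\nabla F(\theta_k;x_{k+1})$. The linear minimization oracle (LMO) returns a minimizer of a given linear function over $\Theta$.

Our **main contributions** are the following.

- Theorem 2.1 gives SFO and LMO complexity $O(\epsilon^{-2})$ for state-dependent data. Stochastic gradients may be unbounded, and the kernel need only be $\frac12$-Hölder in $\theta$.
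- Theorem 2.2 gives a matching $\Omega(\epsilon^{-2})$ sample lower bound, with no logarithmic loss. It holds under the original assumptions of [RBG22] and covers all algorithms, with or without projections.

### 1.3 Related Work

| Result | Data | Samples per iteration | SFO | LMO |
|---|---|---|---|---|
| [QLX18] | iid | $O(\epsilon^{-1})$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| [XBG22] | iid | 1 | $O(\epsilon^{-2})$ | $O(\epsilon^{-3})$ |
| [RBG22] | state-independent | 1 | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-3})$ |
| [RBG22] | state-dependent | 1 | $O(\epsilon^{-2.5})$ | $O(\epsilon^{-5.5})$ |
| [AL23] | state-dependent | 1 | $\tilde O(\epsilon^{-2})$ | uses projections |
| **Theorem 2.1** | state-dependent | 1 | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| **Theorem 2.2** | state-dependent | any | $\Omega(\epsilon^{-2})$ | unrestricted |

*Table 1: Cost of making the squared gradient mapping at most $\epsilon$.*

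**Stochastic Optimization with Dependent Data.** The Poisson-equation approach to controlled chains is classical [BMP90, AMP05]. It was used for unconstrained nonconvex rates in [KMMW19]. The closest upper bound to ours is due to Alacaoglu and Lyu [AL23, Theorem 3.8]. They already reach the exponent 2 for projected SGD, assuming a uniformly bounded Poisson solution with Lipschitz dependence on $\theta$. We need neither projections nor this boundedness. Paul and Bhatnagar [PB26] study mirror descent under similar conditions on the Poisson solution. Peng [Pen26] reaches Frank–Wolfe gap $\varepsilon$ with $\tilde O(\varepsilon^{-3})$ Markov samples, but only for a fixed kernel.

**Conditional Gradient-Type Methods.** Solving projection subproblems by conditional gradient steps goes back to the sliding method [LZ16]; see [QLX18] for the nonconvex case. The moving-average scheme and its merit function come from [GRW20]. The two ideas were combined in [XBG22, RBG22], with an inner loop that restarts at every iteration. We replace that loop by a single warm-started step. We take from [RBG22] the idea of correcting the gradient estimate by a Poisson term in the analysis.

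**Lower Bounds.** Building on [CDHS20], Arjevani et al. [ACD+23] prove an $\Omega(\epsilon^{-2})$ bound under bounded variance. Their stochastic gradients are discontinuous in $\theta$, so that bound does not apply here. For smooth sample losses they prove $\Omega(\epsilon^{-1.5})$. Variance reduction attains this rate for iid data, even without projections [FLLZ18, JYY+24].

Farina and Perdomo [FP26] encode an exact first-order oracle in an affine loss with point-mass data, and use it to bound the number of deployments from below. We use a related encoding, but our data must be noisy and Lipschitz in total variation. This calls for a different hard function. Its smooth gates follow [CDHS20], and its doubling structure is in the spirit of the Klee–Minty cube [KM72].

## 2 Main Results

### 2.1 Methodology

Define the quadratic model

$$H(y;\theta,z)=\langle z,y-\theta\rangle+\tfrac\beta2\|y-\theta\|^2 .$$

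> **Algorithm 1: averaged stochastic approximation with one conditional gradient step**
>
> **Input:** $\theta_0\in\Theta$, $z_0\in\mathbb R^d$, $\beta>0$, $N$. Set $\eta=N^{-1/2}$ and $y_{-1}=\theta_0$.
>
> For $k=0,\dots,N-1$:
> 1. Compute $v_k\in\arg\min_{v\in\Theta}\langle z_k+\beta(y_{k-1}-\theta_k),v\rangle$.
> 2. Let $y_k$ minimize $H(\cdot;\theta_k,z_k)$ on the segment $[y_{k-1},v_k]$.
> 3. Set $\theta_{k+1}=\theta_k+\eta(y_k-\theta_k)$.
> 4. Set $z_{k+1}=(1-\eta)z_k+\eta\nabla F(\theta_k;x_{k+1})$.
>
> **Output:** $(\theta_R,z_R)$, with $R$ independent and uniform on $\{0,\dots,N-1\}$.

Step 2 minimizes a known quadratic in one variable, so it has a closed form. In the *projection version*, steps 1 and 2 are replaced by $y_k=\Pi_\Theta(\theta_k-z_k/\beta)$.

### 2.2 Assumptions

Let $\mathsf X$ be the data space and $\mathcal F_k=\sigma(x_0,\dots,x_k)$. For $\mathcal W:\mathsf X\to[1,\infty)$, put $\|g\|_{\mathcal W}=\sup_x\|g(x)\|/\mathcal W(x)$.

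**Assumption 2.1.** $\Theta$ is convex and compact, with diameter at most $D$.

**Assumption 2.2.** $f$ satisfies (1), and $\nabla f$ is $L$-Lipschitz on $\Theta$.

**Assumption 2.3.** Given $\mathcal F_k$, the law of $x_{k+1}$ is $P_{\theta_k}(x_k,\cdot)$. There are a function $\mathcal V:\mathsf X\to[1,\infty)$, an integer $l\ge1$, and constants $\alpha_0\ge2$, $\lambda\in(0,1)$, $c\ge1$ such that $\mathbb E\mathcal V^{\alpha_0}(x_0)\le c$. Moreover, for all $\theta,\theta'\in\Theta$, all $n\ge0$ and all measurable $g$ of finite norm:

(a) $P_\theta^l\mathcal V^{\alpha_0}\le\lambda\mathcal V^{\alpha_0}+c$, $\;P_\theta\mathcal V^{\alpha_0}\le c\mathcal V^{\alpha_0}$, and $\|P_\theta^ng-\pi_\theta g\|_{\mathcal V}\le c\lambda^n\|g\|_{\mathcal V}$.

(b) $\|\nabla F(\theta;\cdot)\|_{\mathcal V}\le c$ and $\|\nabla F(\theta;\cdot)-\nabla F(\theta';\cdot)\|_{\mathcal V}\le c\|\theta-\theta'\|^{1/2}$.

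(c) $\|P_\theta g-P_{\theta'}g\|_{\mathcal W}\le c\|g\|_{\mathcal W}\|\theta-\theta'\|^{1/2}$ for $\mathcal W\in\{\mathcal V,\mathcal V^{\alpha_0}\}$.

For any fixed initial state, the assumptions of [RBG22] imply these. The last inequality in (a) is the standard consequence of their drift, minorization and aperiodicity conditions [AMP05, Section 6; MT09, Chapter 16]. Smoothness of $f$ is their Proposition 2.1. They require (b) and (c) with exponent $1$, which is stronger on a bounded set. We do not need their uniform bound on conditional variances.

### 2.3 State-dependent Markov Chain

In Theorem 2.1, Lemma 2.1 and Appendix A, $C$ denotes constants that depend only on $\beta,D,L,c,\lambda,l$ and $\|z_0\|$. In particular, they do not depend on $d$ or $N$.

**Theorem 2.1.** *Under Assumptions 2.1–2.3, for every $\beta>0$ and $N\ge1$, both versions of Algorithm 1 satisfy*

$$\mathbb E V(\theta_R,z_R)\le C N^{-1/2}.$$

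*Hence $O(\epsilon^{-2})$ SFO calls and $O(\epsilon^{-2})$ LMO calls suffice for $\epsilon$-stationarity.*

For the lower bound, an *$N$-sample algorithm* chooses $\theta_0,\dots,\theta_{N-1}\in\Theta$ adaptively and possibly at random. It observes each $x_{k+1}$ and finally returns some $\hat\theta\in\Theta$. It knows $F$ and $\Theta$, and its computation is unrestricted.

**Theorem 2.2.** *There is an absolute constant $c_0>0$ with the following property. For every $N\ge1$ there are a dimension $d=O(N^{1/6})$, a polytope $\Theta\subset\mathbb R^d$, a finite set $\mathsf X\subset\mathbb R^d$, and a finite family of instances of (1) with the common loss $F(\theta;x)=\langle\theta,x\rangle$, such that:*

*(a) Every instance satisfies $f(\theta)=\mathbb E_{\pi_\theta}F(\theta;x)$. It satisfies Assumptions 2.1–2.3, and those of [RBG22], with $\mathcal V\equiv1$ and absolute constants.*

*(b) For every $\beta>0$ and every $N$-sample algorithm, some instance in the family has*

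$$\mathbb E\|\mathcal G(\hat\theta)\|^2\ge c_0\min(1,\beta^2)\,N^{-1/2}.$$

**Remark 1.** By (2), the lower bound carries over to $V$. The dimension-free sample complexity is therefore of exact order $\epsilon^{-2}$ for both criteria.

**Remark 2.** In Theorem 2.2, $\nabla F(\theta;x)=x$. The bound therefore also covers methods that store samples and evaluate them at many points.

The upper bound uses the data only through the next lemma, which is a second-moment version of [RBG22, Lemma 2.1]. For the analysis, we continue Algorithm 1 for one extra iteration.

**Lemma 2.1.** *Under Assumptions 2.1–2.3, $\sup_\Theta\|\nabla f\|\le C$. Moreover, there are $\mathcal F_k$-measurable vectors $\zeta_k$ such that $\tilde z_k=z_k+\eta\zeta_k$ satisfies, for $k\le N$,*

$$\tilde z_{k+1}=\tilde z_k+\eta\big(\nabla f(\theta_k)-\tilde z_k+e_{k+1}+r_{k+1}\big),$$

*where*

$$\mathbb E[e_{k+1}\mid\mathcal F_k]=0,\qquad \mathbb E\big[\|e_{k+1}\|^2+\|\zeta_k\|^2+\|\tilde z_k\|^2\big]\le C,\qquad \mathbb E\|r_{k+1}\|^2\le C\eta .$$

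**Outline of the proof of Theorem 2.1.** The analysis in [RBG22] follows a second trajectory of parameters, and its distance from the true trajectory limits the rate. We correct only the gradient estimate and keep the true parameters. We track the merit function, the gradient error, and the suboptimality of $y_k$ in the corrected model. Up to an additive error, the line search contracts this suboptimality at any rate chosen in the analysis. A large multiple of $\eta$ is enough to absorb the movement of the model. Appendix A has the details.

**Outline of the proof of Theorem 2.2.** We build a function in $J$ levels. Each level joins two independent instances of the previous level. Solving the first reveals a hidden key that gives access to the second, and guessing the key costs more than solving. This creates $2^J$ successive tasks. After scaling by $\delta=2^{-J/2}$, each task costs order $\delta^{-2}$ samples. The sum of the absolute entries of the Hessian stays bounded, which lets us realize the gradient as the mean of a bounded law that is Lipschitz in total variation. Appendix B has the details.

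### 2.4 State-independent Markov Chain

**Corollary 2.1.** *Under Assumptions 2.1 and 2.2, Algorithm 1 has SFO and LMO complexity $O(\epsilon^{-2})$ in each of the following cases:*

*(a) $P_\theta\equiv P$ satisfies Assumption 2.3.*

*(b) The data are iid and the stochastic gradients have uniformly bounded variance.*

*Proof.* Case (a) is contained in Theorem 2.1. In case (b), the conclusion of Lemma 2.1 holds with $\zeta_k=r_k=0$, with constants depending on the variance and on $\sup_\Theta\|\nabla f\|$. ∎

This lowers the LMO exponent from 3 to 2 in [RBG22, Theorem 2.2] and in the single-level case of [XBG22].

## 3 Discussion

With state-dependent Markov data, the optimal sample complexity is of order $\epsilon^{-2}$, and one linear minimization per sample suffices to attain it. Our lower bound concerns samples; we prove none for LMO calls. It uses dimension of order $\epsilon^{-1/3}$, so it does not exclude faster rates in fixed dimension. We have not optimized the dependence on the ergodicity constants.

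## A Proofs for the Upper Bound

**Proof of Lemma 2.1.** *Moments.* Put $\mathcal U=\mathcal V^{\alpha_0}$. Assumption 2.3(a) gives $\|P_\theta^i\mathcal U\|_{\mathcal U}\le c^i$ and $\mathbb E[\mathcal U(x_{k+i})\mid\mathcal F_k]\le c^i\mathcal U(x_k)$. Also, $\|\theta_{k+1}-\theta_k\|\le\eta D$ surely. Telescoping and using Assumption 2.3(c),

$$\begin{aligned}\mathbb E[\mathcal U(x_{k+l})\mid\mathcal F_k]-P_{\theta_k}^l\mathcal U(x_k)&=\sum_{i=0}^{l-1}\mathbb E\big[(P_{\theta_{k+i}}-P_{\theta_k})P_{\theta_k}^{l-i-1}\mathcal U(x_{k+i})\mid\mathcal F_k\big]\\&\le lc^l(l\eta D)^{1/2}\,\mathcal U(x_k).\end{aligned}$$

For $N$ above a constant $N_0$, this yields $\mathbb E\mathcal U(x_{k+l})\le\frac{1+\lambda}2\mathbb E\mathcal U(x_k)+c$. For $N\le N_0$, we use $\mathbb E\mathcal U(x_k)\le c^{k+1}$. In both cases

$$\max_{k\le N+1}\mathbb E\mathcal V^2(x_k)\le C.\tag{3}$$

*Poisson equation.* Fix $x^\circ$ with $\mathcal V(x^\circ)\le c$, and write $g_\theta=\nabla F(\theta;\cdot)$. Assumption 2.3(a) with $n=0$, evaluated at $x^\circ$, gives $\|\nabla f(\theta)\|\le C$. Define

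$$S_\theta g=\sum_{n\ge0}\big(P_\theta^ng-P_\theta^ng(x^\circ)\big).$$

This operator annihilates constants and satisfies

$$\|S_\theta g\|_{\mathcal V}\le C\|g\|_{\mathcal V},\qquad (I-P_\theta)S_\theta g=g-\pi_\theta g,\qquad S_\theta(I-P_\theta)g=g-g(x^\circ).$$

Let $u_\theta=S_\theta g_\theta$. Applying the last identity to $u_\theta-u_{\theta'}$, which vanishes at $x^\circ$, gives

$$u_\theta-u_{\theta'}=S_\theta\big[g_\theta-g_{\theta'}+(P_\theta-P_{\theta'})u_{\theta'}\big].$$

Hence $\|u_\theta\|_{\mathcal V}\le C$ and $\|u_\theta-u_{\theta'}\|_{\mathcal V}\le C\|\theta-\theta'\|^{1/2}$. The same bounds hold for $\hat u_\theta:=P_\theta u_\theta=u_\theta-g_\theta+\nabla f(\theta)$.

*Decomposition.* Set

$$\zeta_k=\hat u_{\theta_k}(x_k),\qquad e_{k+1}=u_{\theta_k}(x_{k+1})-\zeta_k,\qquad \nu_{k+1}=(\hat u_{\theta_{k+1}}-\hat u_{\theta_k})(x_{k+1}).$$

Then $\mathbb E[e_{k+1}\mid\mathcal F_k]=0$, and

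$$g_{\theta_k}(x_{k+1})=\nabla f(\theta_k)+e_{k+1}+\zeta_k-\zeta_{k+1}+\nu_{k+1}.$$

Substituting this in step 4 gives the claimed recursion with $r_{k+1}=\eta\zeta_k+\nu_{k+1}$. The moment bounds follow from (3), from $\|\nu_{k+1}\|\le C\sqrt\eta\,\mathcal V(x_{k+1})$, and from the fact that $z_k$ is a convex combination of $z_0$ and stochastic gradients. ∎

### A.1 Proof of Theorem 2.1

Let $y^*(\theta,z)=\Pi_\Theta(\theta-z/\beta)$ and

$$\phi(\theta,z)=\min_{y\in\Theta}H(y;\theta,z)=\tfrac\beta2\operatorname{dist}^2(\theta-z/\beta,\Theta)-\tfrac1{2\beta}\|z\|^2 .$$

The gradient of $\phi$ is

$$\nabla_\theta\phi=-z-\beta(y^*-\theta),\qquad\nabla_z\phi=y^*-\theta.\tag{4}$$

It is Lipschitz with a constant depending only on $\beta$. With $y_k^*=y^*(\theta_k,\tilde z_k)$, define

$$d_k=y_k^*-\theta_k,\qquad w_k=y_k-y_k^*,\qquad\Delta_k=\nabla f(\theta_k)-\tilde z_k,$$

$$W_k=f(\theta_k)-\min_\Theta f-\phi(\theta_k,\tilde z_k),\qquad\Phi_k=H(y_k;\theta_k,\tilde z_k)-\phi(\theta_k,\tilde z_k).$$

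All of these are $\mathcal F_k$-measurable. The quantities $W_k$, $\Phi_k$ and $\|\Delta_k\|^2$ are nonnegative, and Lemma 2.1 bounds their expectations by $C$.

Put $n_k=\tilde z_k+\beta d_k$, so that $\Phi_k=\langle n_k,w_k\rangle+\frac\beta2\|w_k\|^2$. The optimality condition for $y_k^*$ gives

$$\langle n_k,d_k\rangle\le0,\qquad0\le\langle n_k,w_k\rangle\le\Phi_k,\qquad\|w_k\|^2\le2\Phi_k/\beta.\tag{5}$$

**Lemma A.1.** *For $k<N$,*

$$\mathbb E[W_{k+1}-W_k]\le\eta\,\mathbb E\big[-\beta\|d_k\|^2+2\Phi_k+\|w_k\|(\beta\|d_k\|+\|\Delta_k\|)+\|d_k\|\|r_{k+1}\|\big]+C\eta^2,\tag{6}$$

$$\mathbb E\big[\|\Delta_{k+1}\|^2-\|\Delta_k\|^2\big]\le\eta\,\mathbb E\big[-\|\Delta_k\|^2+3L^2(\|d_k\|^2+\|w_k\|^2)\big]+C\eta^2.\tag{7}$$

**Lemma A.2.** *For $k<N$ and every $\gamma\in[\eta,1]$, with $C$ independent of $\gamma$,*

$$(1+\tfrac\gamma2)\mathbb E\Phi_{k+1}-\mathbb E\Phi_k\le\eta\,\mathbb E\big[\|w_k\|(\beta\|d_k\|+\|\Delta_k\|+\|r_{k+1}\|)\big]+C\gamma^2.\tag{8}$$

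**Proof of Theorem 2.1.** Let $a^2$, $b^2$ and $p^2$ be the averages over $0\le k<N$ of $\mathbb E\|d_k\|^2$, $\mathbb E\|\Delta_k\|^2$ and $\mathbb E\Phi_k$. Sum (6) and (7) over $k$, and divide by $N\eta=1/\eta$. By (5) and Cauchy–Schwarz,

$$a^2\le C(\eta+p^2+ap+bp+a\sqrt\eta),\qquad b^2\le C(\eta+a^2+p^2).$$

Insert the second bound into the first and apply Young's inequality. This gives

$$a^2+b^2\le C(\eta+p^2).\tag{9}$$

Next sum (8), add $\frac\gamma2\mathbb E\Phi_0\le C$ to both sides, and divide by $N\eta$. Using (9) and $\gamma\ge\eta$,

$$\frac\gamma\eta\,p^2\le C\Big(\eta+p(a+b+\sqrt\eta)+\frac{\gamma^2}\eta\Big)\le C_1\Big(p^2+\frac{\gamma^2}\eta\Big),$$

where $C_1\ge1$ does not depend on $\gamma$. If $2C_1\eta\le1$, the choice $\gamma=2C_1\eta$ gives $p^2\le4C_1^2\eta$. Otherwise $p^2\le C\le2CC_1\eta$. In both cases (9) gives $a^2+b^2\le C\eta$.

Finally, nonexpansiveness of $\Pi_\Theta$ gives

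$$V(\theta_k,z_k)\le2\|d_k\|^2+2\|\Delta_k\|^2+2(1+\beta^{-2})\eta^2\|\zeta_k\|^2 .$$

Taking expectations and averaging over $k$ proves the theorem. ∎

### A.2 Proofs of the Lemmas for Theorem 2.1

Both proofs use the increments

$$\theta_{k+1}-\theta_k=\eta(d_k+w_k),\qquad\tilde z_{k+1}-\tilde z_k=\eta(\Delta_k+e_{k+1}+r_{k+1}).$$

Their second moments are at most $C\eta^2$.

**Proof of Lemma A.1.** By smoothness of $f$ and $\phi$, and by (4),

$$\mathbb E[W_{k+1}-W_k]\le\eta\,\mathbb E\big[\langle\nabla f(\theta_k)+n_k,d_k+w_k\rangle-\langle d_k,\Delta_k+r_{k+1}\rangle\big]+C\eta^2 .$$

The term containing $e_{k+1}$ has mean zero and has been dropped. Since $\nabla f(\theta_k)=n_k-\beta d_k+\Delta_k$, the expression in brackets equals

$$2\langle n_k,d_k+w_k\rangle-\beta\|d_k\|^2+\langle w_k,\Delta_k-\beta d_k\rangle-\langle d_k,r_{k+1}\rangle .$$

Now (5) gives (6).

For (7), write

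$$\Delta_{k+1}-\Delta_k=\nabla f(\theta_{k+1})-\nabla f(\theta_k)-\eta(\Delta_k+e_{k+1}+r_{k+1}).$$

Expanding the square bounds the left side of (7) by

$$\eta\,\mathbb E\big[-2\|\Delta_k\|^2+2\|\Delta_k\|(L\|d_k\|+L\|w_k\|+\|r_{k+1}\|)\big]+C\eta^2 .$$

Young's inequality and $\mathbb E\|r_{k+1}\|^2\le C\eta$ give (7). ∎

**Proof of Lemma A.2.** Let $\Phi^-=H(y_k;\theta_{k+1},\tilde z_{k+1})-\phi(\theta_{k+1},\tilde z_{k+1})\ge0$. For fixed $y$, the function $H(y;\theta,z)-\phi(\theta,z)$ has gradient $(-\beta(y-y^*),\,y-y^*)$ in $(\theta,z)$. This gradient is Lipschitz uniformly in $y$. Therefore

$$\mathbb E\Phi^-\le\mathbb E\Phi_k+\eta\,\mathbb E\big\langle w_k,\,-\beta(d_k+w_k)+\Delta_k+r_{k+1}\big\rangle+C\eta^2.\tag{10}$$

Write $H_+=H(\cdot;\theta_{k+1},z_{k+1})$ and $\Gamma=H_+(y_k)-H_+(y_{k+1})$. In both versions of the algorithm, $y_{k+1}$ minimizes $H_+$ over a convex set containing $[y_k,v]$, where $v$ minimizes $\langle\nabla H_+(y_k),\cdot\rangle$ over $\Theta$. Strong convexity, and comparison with the point $y_k+\gamma(v-y_k)$, give

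$$\Gamma\ge\tfrac\beta2\|y_{k+1}-y_k\|^2,\qquad\Gamma\ge\gamma\big(H_+(y_k)-\min_\Theta H_+\big)-\tfrac\beta2\gamma^2D^2 .\tag{11}$$

The corrected model $H(\cdot;\theta_{k+1},\tilde z_{k+1})$ differs from $H_+$ by an affine function with slope $\eta\zeta_{k+1}$. Hence $H_+(y_k)-\min_\Theta H_+\ge\Phi^--\eta D\|\zeta_{k+1}\|$. For the same reason, and by the first inequality in (11),

$$\Phi^--\Phi_{k+1}\ge\Gamma-\eta\|\zeta_{k+1}\|\|y_{k+1}-y_k\|\ge\tfrac12\Gamma-\eta^2\|\zeta_{k+1}\|^2/\beta .$$

The second inequality in (11) now gives $\mathbb E\Phi_{k+1}\le(1-\frac\gamma2)\mathbb E\Phi^-+C\gamma^2$. Multiply by $1+\frac\gamma2$ and use (10). ∎

## B Proofs for the Lower Bound

Notation in this appendix is independent of Appendix A, and all constants are absolute. For a vector or a matrix, $|\cdot|_1$ is the sum of the absolute values of its entries.

### B.1 The Hard Functions

Fix $J\ge1$. For $0\le j\le J$, set

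$$\rho_j=2^{\,j/2+\min(j,J-j)/4},\qquad K_j=\lceil2^{1+j/3}\rceil .$$

Then $\rho_0=1$, $\rho_J=2^{J/2}$, and

$$2^{j/2}\le\rho_j\le2^{3j/4},\qquad2^{1/4}\le\frac{\rho_{j+1}}{\rho_j}\le2^{3/4},\qquad\sum_{j=0}^J\frac{2^j}{\rho_j^2}\le C.\tag{12}$$

A *level-$j$ register* is a product of 18 simplices,

$$\mathcal R_j=\Big\{w\in\mathbb R_+^{18\times K_j}:\ \sum_mw_{i,m}=\rho_j\text{ for each }i\Big\}.$$

A *key* is a tuple $p\in\{1,\dots,K_j\}^{18}$. Let $\mathbf 1_p$ be the indicator vector of the positions $(i,p(i))$. The *score* of $p$ is

$$s_p(w)=\langle\mathbf 1_p,w\rangle/\rho_j\in[0,18].$$

If $s_p(w)>17.5$, then $w_{i,p(i)}>\rho_j/2$ for every $i$. Consequently,

$$\text{at each }w\in\mathcal R_j,\text{ at most one key has score above }17.5.\tag{13}$$

Fix smooth nondecreasing functions $\chi,\psi:\mathbb R\to[0,1]$ such that

- $\chi=0$ on $(-\infty,17.6]$ and $\chi=1$ on $[17.7,\infty)$;
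- $\psi=0$ on $(-\infty,17.5]$ and $\psi'\ge1$ on $[17.6,17.7]$.

Let $X_0=\mathcal R_0$ and $X_{j+1}=X_j\times\mathcal R_{j+1}\times\mathcal R_{j+1}$. The last register of $X_j$ is its *exit register*. Put $m_0=18$ and $m_{j+1}=2m_j+37\rho_{j+1}$.

We define instances recursively. Each level-$j$ instance has a smooth function $h$ on the ambient space of $X_j$. It also has an *exit score* $s$, which is the score of a key of the exit register.

- A level-0 instance is a key $p$, with $h=s=s_p$.
- A level-$(j+1)$ instance consists of two level-$j$ instances $(h_1,s_1)$, $(h_2,s_2)$ on the same copy of $X_j$, together with keys $p_1,p_2$ for the two new registers.

In the second case, let $\sigma_1,\sigma_2$ be the scores of $p_1,p_2$. Write $\rho=\rho_{j+1}$ and $M=m_j+18\rho$, and define

$$\begin{gathered}A_i=h_i+\rho\,\chi(s_i)\,\sigma_i\quad(i=1,2),\\ h=(1-\chi(\sigma_1))A_1+\chi(\sigma_1)(A_2+M)+\rho\,\psi(\sigma_1),\qquad s=\sigma_2.\end{gathered}\tag{14}$$

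By induction, $0\le A_i\le M$ and $0\le h\le m_{j+1}$ on $X_{j+1}$. A *random instance* has all of its keys independent and uniform.

We also need two simplified versions of (14). The function $h^{\rm I}$ is $h_1$, viewed as a function on $X_{j+1}$. The function $h^{\rm II}$ is (14) with $A_2$ replaced by $h_2$. Write $\mathsf Jh=(h,\nabla h)$ for the *jet* of $h$. Then

$$\mathsf Jh=\mathsf Jh^{\rm I}\ \text{ where }\max(s_1,\sigma_1)\le17.5,\qquad\mathsf Jh=\mathsf Jh^{\rm II}\ \text{ where }s_2\le17.5.\tag{15}$$

### B.2 Proof of Theorem 2.2

We need three lemmas. The first gives regularity, and the second locates the approximately stationary points.

**Lemma B.1.** *Every level-$j$ instance satisfies, on $X_j$,*

$$0\le h\le C2^j,\qquad|\nabla h|_1\le C2^j/\rho_j,\qquad|\nabla^2h|_1\le C .$$

*The first two bounds also hold for $h^{\rm I}$ and $h^{\rm II}$.*

**Lemma B.2.** *If $\xi\in X_J$ and $s(\xi)\le17.7$, then*

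$$\big\|\Pi_{X_J}\big(\xi+\nabla h(\xi)/\beta\big)-\xi\big\|\ge\min\Big\{\frac1{60},\frac1{\sqrt2\,\beta}\Big\}.$$

The third lemma concerns a search game. Put $\alpha=162\|\chi'\|_\infty$, which is at least 1. Give level-$j$ jets the norm

$$\|(a,g)\|_{(j)}=\alpha2^{-j/6}|a|+\sum_{i=0}^j2^{i/3}|g_{[i]}|_1,$$

where $g_{[i]}$ collects the coordinates in level-$i$ registers. By Lemma B.1 and (12), there is an absolute constant $S$ such that, at level $j+1$,

$$\max\big\{\|\mathsf Jh-\mathsf Jh^{\rm I}\|_{(j+1)},\ \|\mathsf Jh-\mathsf Jh^{\rm II}\|_{(j+1)}\big\}\le S2^j.\tag{16}$$

Fix $\kappa>0$ and a finite set $\mathsf X$. A *level-$j$ channel* $Q$ assigns to every vector $u$ of the jet space a probability law on $\mathsf X$, in such a way that

$$\big\|\sqrt{Q(u)}-\sqrt{Q(u')}\big\|^2\le\kappa\|u-u'\|_{(j)}^2 .$$

A *level-$j$ strategy* is a deterministic rule. From the previous responses it chooses a query $\xi_t\in X_j$ and a channel $Q_t$. It then receives a response with law $Q_t(\mathsf Jh(\xi_t))$. Set

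$$b_j=\frac{16^{-j}}{768S^2\kappa},\qquad n_j=2^j\lfloor b_0\rfloor .$$

The *exit time* $T$ is the largest $t$, possibly infinite, such that at most $b_j$ of the first $t$ queries have exit score above $17.5$.

**Lemma B.3.** *Against a random level-$j$ instance, every level-$j$ strategy satisfies $\mathbb E\min(T,n_j)\ge\frac34n_j$.*

**Proof of Theorem 2.2.** *The objective.* Let $\delta=2^{-J/2}$ and $\Theta=\{1\}\times\delta X_J$. By (12), $\operatorname{diam}^2\Theta\le C\delta^2\sum_j\rho_j^2\le C$. The dimension is $d=O(2^{J/3})$. For a level-$J$ instance and $t>0$, define

$$f(t,\vartheta)=-\delta^2\,t\,h\big(\vartheta/(\delta t)\big).$$

At $\theta=(1,\delta\xi)$ we have $\nabla f(\theta)=\mathsf L_\xi\mathsf Jh(\xi)$, where $\mathsf L_\xi$ is the linear map

$$\mathsf L_\xi(a,g)=\big(\delta^2(\langle\xi,g\rangle-a),\ -\delta g\big).$$

In particular, $f(\theta)=\langle\theta,\nabla f(\theta)\rangle$. Note that $\|\xi\|_\infty\le1/\delta$, and that the gradient of $\langle\xi,\nabla h\rangle-h$ is $(\nabla^2h)\xi$. Lemma B.1 therefore gives an absolute constant $B\ge1$ such that, on $\Theta$,

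$$|\nabla f(\theta)|_1\le B/4,\qquad|\nabla f(\theta)-\nabla f(\theta')|_1\le C\|\theta-\theta'\|.\tag{17}$$

*The data.* Let $\mathsf X=\{0\}\cup\{\pm B\mathbf e_i:1\le i\le d\}$, where the $\mathbf e_i$ are the coordinate vectors. Give the first coordinate the weight $q_1=q$, and give each level-$j$ coordinate $i$ the weight $q_i=q2^{-2j/3}$. Since $\sum_jK_j2^{-2j/3}\le C$, we can fix an absolute $q>0$ with $\sum_iq_i\le1/8$.

For $g\in\mathbb R^d$, define

$$\nu_g(\pm B\mathbf e_i)=q_i+\frac{\max(\pm g_i,0)}B,\qquad\nu_g(0)=\max\Big\{\frac12,\ 1-2\sum_iq_i-\frac{|g|_1}B\Big\}.$$

The total mass of $\nu_g$ is always at least 1. If $|g|_1\le B/4$, then $\nu_g$ is a probability law with mean $g$. Set $x_0=0$ and

$$P_\theta(x,\cdot)=\pi_\theta=\nu_{\nabla f(\theta)}.$$

With $F(\theta;x)=\langle\theta,x\rangle$, we obtain $\mathbb E_{\pi_\theta}\nabla F=\nabla f(\theta)$ and $\mathbb E_{\pi_\theta}F=f(\theta)$. The stochastic gradient has norm at most $B$ and does not depend on $\theta$. The kernel has full support, mixes in one step, and satisfies the minorization $P_\theta(x,\{0\})\ge\frac12$. By (17), $|\pi_\theta-\pi_{\theta'}|_1\le C\|\theta-\theta'\|$. The drift conditions are trivial for $\mathcal V\equiv1$. This proves (a).

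*The channel.* Let $\bar\nu_g$ be $\nu_g$ normalized to mass 1. Then $\sqrt{\bar\nu_g}$ is the projection of $\sqrt{\nu_g}$ onto the Euclidean unit ball. Since $\nu_g(\pm B\mathbf e_i)\ge q_i$ and $\nu_g(0)\ge\frac12$,

$$\big\|\sqrt{\bar\nu_g}-\sqrt{\bar\nu_{g'}}\big\|\le\big\|\sqrt{\nu_g}-\sqrt{\nu_{g'}}\big\|\le C\sum_i\frac{|g_i-g_i'|}{\sqrt{q_i}} .$$

The first coordinate of $\mathsf L_\xi(a,g)$ has absolute value at most $\delta(\delta|a|+|g|_1)\le\delta\|(a,g)\|_{(J)}$. The other coordinates have $q_i^{-1/2}=q^{-1/2}2^{j/3}$ at level $j$. Hence

$$\sum_i|(\mathsf L_\xi u)_i|/\sqrt{q_i}\le C\delta\|u\|_{(J)} .$$

So $u\mapsto\bar\nu_{\mathsf L_\xi u}$ is a level-$J$ channel with $\kappa=C\delta^2$. It does not depend on the instance, and at $u=\mathsf Jh(\xi)$ it equals $\pi_\theta$.

*Conclusion.* With this $\kappa$, the number $b_0$ is an absolute constant times $2^J$. So for $J$ above an absolute constant, $n_J$ is of order $4^J$ and $b_J\le n_J/4$. Take the least such $J$ with $N\le n_J/4$. Then $4^J\le CN$, which gives $d=O(N^{1/6})$ and $\delta^2\ge(CN)^{-1/2}$.

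Take an $N$-sample algorithm and fix its random seed. Let it query its output $\hat\theta=(1,\delta\hat\xi)$ forever after round $N$. This is a level-$J$ strategy. If $s(\hat\xi)>17.5$, then $T\le N+b_J\le n_J/2$. By Lemma B.3 and Markov's inequality applied to $n_J-\min(T,n_J)$, this event has probability at most $\frac12$.

On the complementary event, Lemma B.2 and scaling give

$$\|\mathcal G(\hat\theta)\|\ge\delta\min\{\beta/60,\ 1/\sqrt2\}.$$

Averaging over the seed and the random instance, $\mathbb E\|\mathcal G(\hat\theta)\|^2\ge\delta^2\min(1,\beta^2)/7200$. Some instance attains at least this average, which proves (b). ∎

### B.3 Proofs of the Lemmas for Theorem 2.2

**Proof of Lemma B.1.** By (12), $2^{-j}m_j=18+37\sum_{i=1}^j2^{-i}\rho_i\le C$. This gives the first bound.

Let $G_j$ and $\Lambda_j$ be the suprema of $|\nabla h|_1$ and $|\nabla^2h|_1$ at level $j$, so that $G_0=18$ and $\Lambda_0=0$. Every score in (14) is linear and bounded by 18, and its gradient has $|\cdot|_1$-norm at most $36/\rho$. In this norm:

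- $\rho\chi(s_i)\sigma_i$ and $\rho\psi(\sigma_1)$ have gradient at most $C$ and Hessian at most $C/\rho$;
- $\bar\chi:=\chi(\sigma_1)$ has gradient at most $C/\rho$ and Hessian at most $C/\rho^2$.

Put $Z=A_2+M-A_1\in[0,2M]$. Differentiating (14),

$$\nabla h=(1-\bar\chi)\nabla A_1+\bar\chi\nabla A_2+Z\nabla\bar\chi+\rho\nabla[\psi(\sigma_1)],$$

$$\nabla^2h=(1-\bar\chi)\nabla^2A_1+\bar\chi\nabla^2A_2+\nabla\bar\chi\nabla Z^\top+\nabla Z\nabla\bar\chi^\top+Z\nabla^2\bar\chi+\rho\nabla^2[\psi(\sigma_1)].$$

In each line, the first two terms form a convex combination. The first line therefore gives $G_{j+1}\le G_j+C2^{j+1}/\rho_{j+1}$. By (12), $2^j/\rho_j$ grows by a factor of at least $2^{1/4}$ per level, so $G_j\le C2^j/\rho_j$. The second line then gives

$$\Lambda_{j+1}\le\Lambda_j+C\Big(\frac{G_j+1}\rho+\frac{2^j}{\rho^2}\Big)\le\Lambda_j+C\frac{2^j}{\rho_j^2}.$$

These increments have bounded sum by (12). The value and gradient estimates apply unchanged to $h^{\rm I}$ and $h^{\rm II}$. ∎

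**Proof of Lemma B.2.** Call a register *active* at a point if, for some key $p$ with score at most $17.7$, the block of the gradient in that register equals $t\mathbf 1_p$ with $t\ge1$. We show by induction that every point with $s\le17.7$ has an active register. This is clear at level 0.

At every level, the exit block of $\nabla h$ is a nonnegative multiple of the indicator of the exit key. Indeed, in (14) it equals $\chi(\sigma_1)\chi(s_2)\mathbf 1_{p_2}$. The $X_j$-gradients of $A_i$ and $h_i$ differ by a nonnegative multiple of $\nabla s_i$. Hence a register that is active for $h_i$ is also active for $A_i$.

The block of $\nabla h$ in the first new register is $t\mathbf 1_{p_1}$, where

$$t=(1-\chi(\sigma_1))\chi(s_1)+\chi'(\sigma_1)\frac{A_2+M-A_1}\rho+\psi'(\sigma_1).$$

All three terms are nonnegative. Suppose that $s=\sigma_2\le17.7$. There are three cases.

- **$\sigma_1<17.6$.** If $s_1>17.7$, then $t\ge1$ and the first new register is active. Otherwise the induction hypothesis applies to $h_1$, and the $X_j$-gradient of $h$ is that of $A_1$.
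- **$17.6\le\sigma_1\le17.7$.** Here $t\ge\psi'(\sigma_1)\ge1$, so the first new register is active.
- **$\sigma_1>17.7$.** If $s_2>17.7$, the exit register is active. Otherwise the induction hypothesis applies to $h_2$, and the $X_j$-gradient of $h$ is that of $A_2$.

This completes the induction.

In an active register of level $j$, one of the 18 rows $w$ has its key coordinate $m$ satisfying $\rho_j-w_m\ge\rho_j/60$. The gradient in that row is $t\mathbf e_m$ with $t\ge1$. The projection acts on each simplex separately. Let $w^+$ be the projection of $w+t\mathbf e_m/\beta$.

If $w^+=\rho_j\mathbf e_m$, then $\|w^+-w\|\ge1/60$. Otherwise $w_i^+>0$ for some $i\ne m$. Optimality in the feasible direction $\mathbf e_m-\mathbf e_i$ then gives

$$t/\beta\le\langle w^+-w,\mathbf e_m-\mathbf e_i\rangle\le\sqrt2\,\|w^+-w\|.\qquad∎$$

The proof of Lemma B.3 uses a standard property of the Hellinger distance, which we prove for completeness.

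**Lemma B.4.** *Let $\mu,\mu'$ be laws on $\mathsf X^n$ with one-step conditional laws $\mu_t,\mu_t'$. If $\sum_t\|\sqrt{\mu_t}-\sqrt{\mu_t'}\|^2\le\varepsilon^2$ along every sequence, then $\mathrm{TV}(\mu,\mu')\le\varepsilon$.*

*Proof.* We show by induction on $n$ that $\sum\sqrt{\mu\mu'}\ge1-\varepsilon^2/2$. Put $a=\frac12\|\sqrt{\mu_1}-\sqrt{\mu_1'}\|^2\le\varepsilon^2/2$. Conditioning on the first symbol,

$$\sum\sqrt{\mu\mu'}\ge(1-a)\big(1-(\varepsilon^2/2-a)\big)\ge1-\varepsilon^2/2 .$$

By Cauchy–Schwarz, $\mathrm{TV}(\mu,\mu')\le\|\sqrt\mu-\sqrt{\mu'}\|\le\varepsilon$. ∎

**Proof of Lemma B.3.** We prove by induction that

$$\mathbb E\min(T,n_j)\ge(1-\varepsilon_j)n_j,\qquad\varepsilon_j=\tfrac14(1-2^{-j}).$$

At level 0 we always have $T\ge\lfloor b_0\rfloor=n_0$. Now fix a level-$(j+1)$ strategy. We compare the real game with an ideal one, in which the same strategy is answered in two phases.

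- In phase I, the channels are applied to $\mathsf Jh^{\rm I}$. The phase ends after $n_j$ rounds, or just before a query that would raise the number of queries with $s_1>17.5$ above $b_j$, whichever comes first.
- In phase II, the channels are applied to $\mathsf Jh^{\rm II}$. The phase ends by the same rule with $s_2$ in place of $s_1$, counting only its own rounds.

Let $T_1$ and $T_2$ be the lengths of the two phases.

*Step 1: both ideal phases are long.* The map $\mathsf Jh_1\mapsto\mathsf Jh^{\rm I}$ appends zeros, so it is a contraction from $\|\cdot\|_{(j)}$ to $\|\cdot\|_{(j+1)}$. Phase I is therefore a level-$j$ game against $h_1$.

For phase II, condition on the first sub-instance, on $p_1$, and on the responses of phase I. The second sub-instance is still uniformly distributed. At each query, $\mathsf Jh^{\rm II}$ is a known affine function of $\mathsf Jh_2$, with linear part

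$$(a,g)\mapsto\Big(\chi(\sigma_1)a,\ \big(\chi(\sigma_1)g,\ a\chi'(\sigma_1)\mathbf 1_{p_1}/\rho,\ 0\big)\Big).$$

This is also a contraction. Indeed, $\rho\ge2^{(j+1)/2}$ gives

$$\alpha2^{-(j+1)/6}+2^{(j+1)/3}\,\frac{18\|\chi'\|_\infty}\rho\le\frac{10}9\,\alpha2^{-(j+1)/6}\le\alpha2^{-j/6}.$$

So phase II is conditionally a level-$j$ game against $h_2$. Applying the induction hypothesis to each phase,

$$\mathbb E_{\rm ideal}[T_1+T_2]\ge(1-\varepsilon_j)n_{j+1}.\tag{18}$$

*Step 2: the new keys are rarely guessed.* Let $U$ be the largest $t\le T_1+T_2$ such that, among the first $t$ queries,

- at most $b_{j+1}$ belong to phase I and have $\sigma_1>17.5$, and
- at most $b_{j+1}$ have $\sigma_2>17.5$.

In the ideal game, phase I is independent of $p_1$, and both phases are independent of $p_2$. By (13), the two counts up to round $T_1+T_2$ have expectations at most $n_j/K_{j+1}^{18}$ and $2n_j/K_{j+1}^{18}$. Markov's inequality gives

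$$\mathbb P_{\rm ideal}(U<T_1+T_2)\le\frac{3n_j}{K_{j+1}^{18}\,b_{j+1}}\le\frac{3\cdot2^j\,16^{j+1}}{2^{6j+24}}\le\frac{2^{-j}}{16}.\tag{19}$$

*Step 3: the two games are close up to round $U$.* Fix the entire instance. Define the phases and $U$ in the real game by the same rules. The first $t-1$ responses determine the query of round $t$, its phase, and whether $t\le U$. In both games, replace all responses after round $U$ by one fixed symbol.

By (15), along any response sequence the two conditional laws differ in at most $2b_j+b_{j+1}\le3b_j$ rounds. By (16), each such round contributes at most $\kappa S^24^j$ to the sum in Lemma B.4. The two stopped response sequences therefore have total variation distance at most

$$\sqrt{3b_j\kappa}\;S2^j=2^{-j}/16.\tag{20}$$

For a fixed instance, $U\in[0,n_{j+1}]$ is a function of the stopped sequence. In the real game $U\le\min(T,n_{j+1})$, because $\sigma_2$ is the exit score. Averaging (20) over instances and using (18) and (19),

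$$\mathbb E_{\rm real}\min(T,n_{j+1})\ge\mathbb E_{\rm ideal}U-\frac{2^{-j}}{16}n_{j+1}\ge\Big(1-\varepsilon_j-\frac{2^{-j}}8\Big)n_{j+1}=(1-\varepsilon_{j+1})n_{j+1}.\qquad∎$$

## References

- [ACD+23] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- [AL23] A. Alacaoglu, H. Lyu. Convergence of first-order methods for constrained nonconvex optimization with dependent data. *ICML*, 2023. arXiv:2203.15797.
- [AMP05] C. Andrieu, É. Moulines, P. Priouret. Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.*, 2005.
- [BMP90] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- [CDHS20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
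- [FLLZ18] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- [FP26] G. Farina, J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.
- [GRW20] S. Ghadimi, A. Ruszczyński, M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM J. Optim.*, 2020.
- [JYY+24] W. Jiang, S. Yang, W. Yang, Y. Wang, Y. Wan, L. Zhang. Projection-free variance reduction methods for stochastic constrained multi-level compositional optimization. arXiv:2406.03787, 2024.
- [KM72] V. Klee, G. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.
- [KMMW19] B. Karimi, B. Miasojedow, É. Moulines, H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*, 2019.
- [LZ16] G. Lan, Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 2016.
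- [MT09] S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
- [PB26] A. K. Paul, S. Bhatnagar. Stochastic mirror descent under iterate-dependent Markov noise: Analysis in the asymptotic and finite time regimes. arXiv:2605.15538, 2026.
- [Pen26] Z. Peng. Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization. arXiv:2607.25785, 2026.
- [QLX18] C. Qu, Y. Li, H. Xu. Non-convex conditional gradient sliding. *ICML*, 2018.
- [RBG22] A. Roy, K. Balasubramanian, S. Ghadimi. Constrained stochastic nonconvex optimization with state-dependent Markov data. arXiv:2206.11346, 2022.
- [XBG22] T. Xiao, K. Balasubramanian, S. Ghadimi. A projection-free algorithm for constrained stochastic multi-level composition optimization. *NeurIPS*, 2022.
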